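\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\enorm}[1]{\|#1\|_{\EE}}
\newcommand{\dotprod}[1]{\langle #1\rangle}
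\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\Lg}{Log}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\pipe}{\texttt{Pipe}}
\newcommand{\track}{\texttt{Track}}
\newcommand{\lift}{\texttt{Lift}}

\title{Pipelined-Consensus Decentralized Accelerated Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decentralized composite optimization in which the average loss is $L$-smooth and strongly convex with condition number $\kappa_g$, while the local losses are $M$-smooth and possibly non-convex. On a network with spectral gap $1/\chi$, the best known communication complexity is $\cO(\sqrt{\chi\kappa_g}\log(M\kappa_g/L)\log(1/\epsilon))$. It is due to Ye, Luo, Zhou and Zhang, who conjectured that the term $\log\kappa_g$ can be removed. We remove it. Our randomized algorithm uses $\cO(\sqrt{\kappa_g}\log(1/\epsilon))$ gradient calls and $\cO(\sqrt{\chi\kappa_g}\log(2M/L)\log(1/\epsilon))$ communication rounds, and both counts match known lower bounds up to constants. The number of vectors in a message is bounded by an arbitrarily iterated logarithm of $\kappa_g$. For convex local losses, a deterministic algorithm with one vector per message has the same complexities. The results extend to time-varying networks with $\chi$ in place of $\sqrt{\chi}$, which is again optimal.
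\end{abstract}

\noindent\textbf{Keywords:} decentralized optimization, global condition number, communication complexity, composite optimization, time-varying networks

\section{Introduction}

We consider $m$ agents on a connected undirected network. Agent $i$ holds a function $f_i$ and can exchange messages with its neighbors. Their common task is to solve
\begin{equation}\label{eq:prob}
\min_{x\in\RR^d} h(x)\triangleq f(x)+r(x),\qquad f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x).
\end{equation}
Here $f$ is $L$-smooth and $\mu$-strongly convex, each $f_i$ is $M$-smooth but need not be convex, and $r$ is a convex regularizer known to all agents.

The complexity of this problem is well understood in terms of the worst local condition number $\kappa_\ell$. With heterogeneous data, however, $\kappa_\ell$ can be huge or undefined while the global condition number $\kappa_g=L/\mu$ is moderate. \citet{scaman17} asked for the complexity in terms of $\kappa_g$. The algorithms \texttt{Mudag} and \texttt{ProxMudag} of \citet{ye23} use the optimal number of gradient calls and
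\begin{equation}\label{eq:mudag}
\cO\Big(\sqrt{\chi\kappa_g}\,\Big(\log\frac ML+\log\kappa_g\Big)\log\frac1\epsilon\Big)
\end{equation}
communication rounds, where $1/\chi$ is the spectral gap of the network.

Two questions have remained open. The first is the conjecture of \citet{ye23} that $\log\kappa_g$ can be dropped from~\eqref{eq:mudag}. The other logarithm, $\log(M/L)$, is necessary by a recent lower bound of \citet{kovalev26}. The second is to find a corresponding upper bound for time-varying networks. \citet{yarmoshik26}, who proved the lower bound in that setting, name these as the main open questions on the subject.

We answer both. Write $\Lg x=\max\{1,\ln x\}$, and let $\Lg^{(k)}$ be the $k$-fold iterate of $\Lg$ for an arbitrary fixed $k$. Our contributions are the following.
\begin{enumerate}
\item Under the assumptions of \citet{ye23} on the objective, we give a randomized algorithm with $\cO(\sqrt{\kappa_g}\log(1/\epsilon))$ gradient and proximal calls and $\cO(\sqrt{\chi\kappa_g}\Lg(M/L)\log(1/\epsilon))$ rounds. Both are optimal. A message contains $\cO(\Lg^{(k)}\kappa_g)$ vectors, and the bound on the total number of transmitted vectors also improves on~\eqref{eq:mudag}.
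\item We give deterministic gossip algorithms with one vector per message and optimal computation complexity. For convex $f_i$ their communication complexity is optimal. For non-convex $f_i$ they replace $\log\kappa_g$ in~\eqref{eq:mudag} by $\Lg^{(k)}\kappa_g$.
\item All of these results hold on time-varying networks with $\chi$ in place of $\sqrt\chi$. The resulting round complexity matches the lower bound of \citet{yarmoshik26}.
\end{enumerate}

\section{Related Work}

We begin with bounds in terms of local constants. \citet{scaman17} showed that $\Theta(\sqrt{\chi\kappa_\ell}\log(1/\epsilon))$ rounds are necessary and sufficient when dual gradients are available. \citet{kovalev20}, \citet{song24} and \citet{li24} reached this bound with the optimal number of primal gradients. \citet{kovalev21} settled the time-varying case, and \citet{yechang23} treated composite objectives. These results need convex local functions and depend polynomially on $M$.

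In terms of $\kappa_g$, the bound~\eqref{eq:mudag} is the best we know of. The \texttt{DCatalyst} framework of \citet{cao25} attains $\sqrt{\chi\kappa_g}\log(1/\epsilon)$ up to logarithmic factors. On the other side, \citet{kovalev26} announced the lower bound
\begin{equation}\label{eq:lower}
\Omega\big(\sqrt{\chi\kappa_g}\,\log(M/L)\log(1/\epsilon)\big)
\end{equation}
for static networks; we follow the account of it in \citet{yarmoshik26}. The latter paper proves~\eqref{eq:lower} with $\chi$ in place of $\sqrt\chi$ for time-varying networks, when $\chi$ and $M/L$ exceed absolute constants. Its instances have $r=0$ and convex $f_i$. In its model an agent keeps a linear span of vectors, enlarges it by local gradients, and in one round receives everything its neighbors hold. Messages of any length and random choices within the span are therefore covered. The lower bound $\Omega(\sqrt{\kappa_g}\log(1/\epsilon))$ on gradient calls is classical \citep{nesterov18}. We use these lower bounds only for comparison; see Table~\ref{tab}.

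\begin{table}[t]
\centering\footnotesize
\begin{tabular}{lcccc}
\toprule
Method & Computation & Communication & Vectors/message & Convex $f_i$?\\
\midrule
\citet{kovalev20}, $r=0$ & $\sqrt{\kappa_\ell}$ & $\sqrt{\chi\kappa_\ell}$ & $1$ & strongly\\
\citet{ye23} & $\sqrt{\kappa_g}$ & $\sqrt{\chi\kappa_g}\,(\Lg\beta+\Lg\kappa_g)$ & $1$ & no\\
\midrule
Theorem~\ref{thm:main} (randomized) & $\sqrt{\kappa_g}$ & $\sqrt{\chi\kappa_g}\,\Lg\beta$ & $\Lg^{(k)}\kappa_g$ & no\\
Theorem~\ref{thm:det}(a) & $\sqrt{\kappa_g}$ & $\sqrt{\chi\kappa_g}\,\Lg\beta$ & $1$ & yes\\
Theorem~\ref{thm:det}(b) & $\sqrt{\kappa_g}$ & $\sqrt{\chi\kappa_g}\,(\Lg\beta+\Lg^{(k)}\kappa_g)$ & $1$ & no\\
\midrule
Lower bounds & $\sqrt{\kappa_g}$ & $\sqrt{\chi\kappa_g}\,\Lg\beta$ & & \\
\bottomrule
\end{tabular}
\caption{Complexities on static networks, with $\beta=M/L$. Constants are omitted, as is the factor $\log(1/\epsilon)$ in computation and communication.}\label{tab}
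\end{table}

Our proofs use several known ideas. The underlying iteration is accelerated dual averaging \citep{tseng08}. We analyze it as optimistic online learning \citep{rakhlin13} combined with iterate averaging \citep{cutkosky19,joulani20}, and we treat late information as an error in the optimistic hint, as \citet{flaspohler21} do. Sampling one term of a telescoping sum is the estimator of \citet{rhee15}. For convex $f_i$ we use averaged tangent planes as in \citet{qu20}, and we charge the tracking error to a Bregman distance as in \citet{li24}. Our outer loop is an accelerated inexact proximal point method \citep{monteiro13,lin15}. As in \citet{kovalev22}, it avoids logarithmic losses by asking the inner loop for a small gradient, which we obtain by the accumulative regularization of \citet{lan23}; see also \citet{allenzhu18}. The new elements are the pipelined consensus scheme with sampling across agents, and the use of the outer loop to make the condition number small relative to the number of agents.

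\section{Preliminaries}

An \emph{instance with constants $(L,M,\mu)$} is a problem~\eqref{eq:prob} in which
\begin{itemize}
\item $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz;
\item every $\nabla f_i$ is $M$-Lipschitz, where $M\ge L$;
\item $r:\RR^d\to\RR\cup\{+\infty\}$ is proper, closed and convex.
\end{itemize}
Its minimizer is $x^*$. We put $\beta=M/L$ and $\kappa=L/\mu$, and keep the symbol $\kappa_g$ for the condition number of the original problem. We write $\prox_g(x)=\argmin_z\{g(z)+\frac12\norm{z-x}^2\}$.

Agent $i$ stores row $\xb^{(i)}$ of a matrix $\xb\in\RR^{m\times d}$. The matrix $\nabla F(\xb)$ has rows $\nabla f_i(\xb^{(i)})$, and $\prox$ acts row by row. A vector is identified with the matrix whose rows all equal it. We set
\[
\bar x=\frac1m\sum_{i=1}^m\xb^{(i)},\qquad \Pi\xb=\xb-\bar x,\qquad
\norm{\xb}^2=\frac1m\sum_{i=1}^m\norm{\xb^{(i)}}^2,\qquad \enorm{\xb}=\big(\EE\norm{\xb}^2\big)^{1/2}.
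\]
With this normalization, $\norm{\xb-v}^2=\norm{\Pi\xb}^2+\norm{\bar x-v}^2$ for every vector $v$. All random variables in the paper take finitely many values. We measure progress by
\[
D(\xb)=\norm{\xb-x^*}+\frac1M\norm{\Pi\nabla F(\xb)}.
\]
Let $D_0$ be the value of $D$ at the starting point. For $\epsilon\in(0,\frac12]$, an \emph{$\epsilon$-solution} is a matrix $\xb$ with
\[
\EE\norm{\xb-x^*}^2\le\epsilon D_0^2\qquad\text{and}\qquad \EE\,\frac1m\sum_{i=1}^m h(\xb^{(i)})-h(x^*)\le\epsilon LD_0^2 .
\]
By convexity, the second bound also holds for $\EE\, h(\bar x)-h(x^*)$.

In each round the network is a connected graph with a symmetric weight matrix $W$ supported on its edges and the diagonal. We assume $0\preceq W\preceq I$, $W\mathbf 1=\mathbf 1$ and $\lambda_2(W)\le1-1/\chi$. The network is \emph{static} if $W$ is the same in all rounds. It is \emph{time-varying} if $W$ runs through an arbitrary fixed sequence. Put
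\[
\tau=\sqrt\chi\quad\text{(static)},\qquad\qquad\tau=\chi\quad\text{(time-varying)}.
\]
The agents know $L,M,\mu,\chi,m$ and their own indices. The computation complexity $T$ counts evaluations of $\nabla f_i$ and of $\prox_{ar}$, $a>0$, per agent. The communication complexity $Q$ counts rounds.

For $\rho\in(0,1]$, the symbol $\Mix_\rho$ denotes a linear map, possibly different at each call, that fixes matrices with equal rows, preserves the mean, and satisfies
\begin{equation}\label{eq:mix}
\norm{\Pi\Mix_\rho(\xb)}\le\rho\norm{\Pi\xb}.
\end{equation}
It can be applied in $\cO(\tau\Lg(1/\rho))$ rounds with one vector per message. On a time-varying network, multiply by $\lceil\chi\ln(1/\rho)\rceil$ consecutive weight matrices. On a static network, multiply by $P_n((1+\frac1\chi)W)/P_n(1+\frac1\chi)$, where the Chebyshev polynomial $P_n$ satisfies $|P_n|\le1$ on $[0,1]$ and $P_n(1+\frac1\chi)\ge\frac12(1+\sqrt{2/\chi})^n$.

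The exact mean can be computed by \emph{flooding}, in which every agent forwards all the indexed rows it knows. Since every graph is connected, this takes $m-1$ rounds with at most $m$ vectors per message.

\section{Pipelined-Consensus Decentralized Accelerated Gradient Descent}

In this section we describe three routines and then state the complexities obtained by combining them.

\subsection{Algorithms and Main Ideas}

Fix $\theta=1/100$. Given the network and $\beta$, a \emph{solver for $\kappa$} is a procedure that takes any instance with $L/\mu=\kappa$ and $M/L=\beta$, and any $\xb$, and returns $\xb^+$ with
\begin{equation}\label{eq:solver}
\enorm{\xb^+-x^*}\le\theta D(\xb).
\end{equation}
It has \emph{price} $(c,q,\nu)$ if it uses at most $c\sqrt\kappa$ oracle calls per agent and $q\tau\sqrt\kappa$ rounds, with at most $\nu$ vectors per message. We always take $c,\nu\ge1$ and $q\ge\Lg\beta$. The goal is $c=\cO(1)$ and $q=\cO(\Lg\beta)$.

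The second term of $D$ is reduced by a form of gradient tracking. A \emph{$\rho$-tilt at $\xb$} computes $\mathbf c=\nabla F(\xb)-\Mix_\rho(\nabla F(\xb))$ and replaces each $f_i$ by $f_i-\dotprod{\mathbf c^{(i)},\cdot}$. Since $\mathbf c$ has mean zero, this changes neither $f$ nor the constants, and it preserves convexity of $f_i$. It multiplies $\norm{\Pi\nabla F(\xb)}$ by at most $\rho$. An \emph{epoch} is a call to a solver followed by a $(\theta/2)$-tilt at its output. Our algorithms run $\cO(\log(1/\epsilon))$ epochs and finish with one proximal gradient step.

The two basic solvers use the parameters
\begin{equation}\label{eq:par}
N=\Big\lceil\frac{12\sqrt\kappa}{\theta}\Big\rceil,\qquad a_t=\frac{t}{16L},\qquad A_t=\sum_{s=1}^ta_s=\frac{t(t+1)}{32L},\qquad\text{so that}\quad\frac{a_t^2}{A_t}\le\frac1{8L}.
\end{equation}
Both imitate the centralized update $\bar z_t=\prox_{A_tr}(\bar z_0-\sum_{s\le t}a_s\nabla f(\bar y_s))$, where $\bar x_0=\bar z_0$ and
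\begin{equation}\label{eq:avg}
\bar y_t=\frac{A_{t-1}\bar x_{t-1}+a_t\bar z_{t-1}}{A_t},\qquad \bar x_t=\frac{A_{t-1}\bar x_{t-1}+a_t\bar z_t}{A_t}.
\end{equation}

\paragraph{Pipelining.}
\texttt{Mudag} averages to accuracy $1/\mathrm{poly}(\kappa)$ before it starts the next iteration, and this wait is the source of $\log\kappa$. The solver \pipe{} (Algorithm~\ref{alg:pipe}) works on all iterations at once. By~\eqref{eq:avg},
\begin{equation}\label{eq:gamma}
\bar y_t=\bar z_0+\sum_{n\ge1}\gamma_{t,n}(\bar z_n-\bar z_{n-1}),\qquad
\gamma_{t,n}=\begin{cases}1-A_{n-1}/A_t,&n<t,\\0,&n\ge t.\end{cases}
\end{equation}
So most of $\bar y_t$ is known long before step $t$. At step $n$ the agents hold an estimate $\yb_{t,n}$ of $\bar y_t$ and an estimate $\gb_{t,n}$ of $\nabla f(\bar y_t)$ for every $t$, past or future. Information that is $j$ steps old has then been mixed $j$ times. Refreshing all gradient estimates would take $N$ gradient calls per step. Instead each agent refreshes one of them, chosen with probability
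\[
\pi_{t,n}=\frac{(1+|t-n|)^{-2}}{\sum_{s=1}^N(1+|s-n|)^{-2}}\ \ge\ \frac1{4(1+|t-n|)^2}.
\]
Mixing damps the disagreement caused by this sampling. The error in the mean carries a factor $m^{-1/2}$, so it is harmless when $m$ is large compared with $\kappa$ and $\beta$.

\begin{algorithm}[t]
\caption{\pipe}\label{alg:pipe}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\xb$. Set $\rho=\theta/(120\beta)$.
\STATE $\ub_0=\zb_0=\Mix_{\rho/N}(\xb)$; \ $\yb_{t,0}=\zb_0$ and $\gb_{t,0}=\Mix_\rho(\nabla F(\zb_0))$ for $t=1,\dots,N$
\FOR{$n=1,\dots,N$}
\STATE $\ub_n=\zb_0-\sum_{t=1}^na_t\gb_{t,n-1}$, \quad $\zb_n=\prox_{A_nr}(\ub_n)$
\STATE $\yb_{t,n}=\Mix_\rho\big(\yb_{t,n-1}+\gamma_{t,n}(\zb_n-\zb_{n-1})\big)$ for all $t$ in parallel
\STATE each agent $i$ independently draws $t_i\in\{1,\dots,N\}$ with $\Pr[t_i=t]=\pi_{t,n}$
\STATE $\db_{t,n}^{(i)}=\pi_{t,n}^{-1}\big(\nabla f_i(\yb_{t,n}^{(i)})-\nabla f_i(\yb_{t,n-1}^{(i)})\big)$ if $t=t_i$, and $\db_{t,n}^{(i)}=0$ otherwise
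\STATE $\gb_{t,n}=\Mix_\rho(\gb_{t,n-1}+\db_{t,n})$ for all $t$ in parallel
\ENDFOR
\STATE \textbf{Output:} $\xb^+=A_N^{-1}\sum_{t=1}^Na_t\zb_t$
\end{algorithmic}
\end{algorithm}

\paragraph{Tracking.}
The solver \track{} (Algorithm~\ref{alg:track}) combines multi-consensus with gradient tracking, in the spirit of \texttt{ProxMudag}. In general it needs $\rho=1/\mathrm{poly}(\beta\kappa)$, which is affordable when $\kappa\le\mathrm{poly}(\beta)$. For convex $f_i$ we show that $\rho=1/\mathrm{poly}(\beta)$ is enough.

\begin{algorithm}[t]
\caption{\track}\label{alg:track}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\xb$, $\rho$
\STATE $\xb_0=\yb_0=\zb_0=\ub_0=\Mix_\rho(\xb)$, \quad $\bs_0=\Mix_\rho(\nabla F(\yb_0))$
\FOR{$t=1,\dots,N$}
\STATE $\yb_t=\Mix_\rho\big((A_{t-1}\xb_{t-1}+a_t\zb_{t-1})/A_t\big)$
\STATE $\bs_t=\Mix_\rho\big(\bs_{t-1}+\nabla F(\yb_t)-\nabla F(\yb_{t-1})\big)$, \quad $\ub_t=\Mix_\rho(\ub_{t-1}-a_t\bs_t)$
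\STATE $\zb_t=\prox_{A_tr}(\ub_t)$, \quad $\xb_t=\yb_t+(a_t/A_t)(\zb_t-\zb_{t-1})$
\ENDFOR
\STATE \textbf{Output:} $\xb^+=A_N^{-1}\sum_{t=1}^Na_t\zb_t$
\end{algorithmic}
\end{algorithm}

\paragraph{Reducing the condition number.}
For non-convex $f_i$, both solvers thus need a small $\kappa$. The routine \lift{} (Algorithm~\ref{alg:lift}) builds a solver for $\kappa$ from solvers for condition numbers $\cO(\Lg^2\kappa)$. Each of its outer iterations averages accurately only four times, and the inner work is long enough to absorb this cost. If these four averages are computed by flooding, condition numbers $\cO(m^2)$ suffice, whatever $\kappa$ is. A second application brings them down to $\cO(\Lg^2m)$, where \pipe{} or \track{} has the optimal price.

\begin{algorithm}[t]
\caption{\lift}\label{alg:lift}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\xb$, an integer $J\ge1$ with $\lambda\triangleq2^{1-J}L\ge\mu$, and solvers for $2,4,\dots,2^J$
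\STATE $\sigma_0=0$, \ $\sigma_j=2^{j-1}\lambda$ for $j\ge1$, \ $\alpha_t=t/(2\lambda)$, \ $B_t=t(t+1)/(4\lambda)$, \ $\xb_0=\zb_0=\xb$
\STATE $K=\lceil4\theta^{-1}\sqrt{\lambda/\mu}\,\rceil$, \ $\Lambda=LB_K$, \ $\eta=1/(2\Lambda^2)$, \ $\rho=\eta/(30\beta\sqrt\kappa)$
\FOR{$t=1,\dots,K$}
\STATE $\wb_0=\yb_t=\Mix_\rho\big((B_{t-1}\xb_{t-1}+\alpha_t\zb_{t-1})/B_t\big)$
\STATE take fresh copies $\tilde f_i$ of the $f_i$ and apply a $\rho$-tilt at $\yb_t$ to them
\FOR{$j=1,\dots,J$}
\STATE add $\frac12(\sigma_j-\sigma_{j-1})\norm{\cdot-\wb_{j-1}^{(i)}}^2$ to $\tilde f_i$ for every $i$
\STATE obtain $\wb_j$ by one epoch from $\wb_{j-1}$ on the $\tilde f_i$ and $r$, with constants $(2L,2M,\sigma_j)$
\ENDFOR
\STATE $\vb_t=\Mix_\rho(\wb_J)$
\STATE $\xb_t=\prox_{r/L}\big(\vb_t-L^{-1}[\Mix_\rho(\nabla F(\vb_t))+\lambda(\vb_t-\yb_t)]\big)$
\STATE $\gb_t=L(\vb_t-\xb_t)-\lambda(\vb_t-\yb_t)$, \quad $\zb_t=\zb_{t-1}-\alpha_t\gb_t$
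\ENDFOR
\STATE \textbf{Output:} $\xb^+=\xb_K$
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}

In both theorems $k\ge1$ is any fixed integer, and the hidden constants depend only on $k$. On a static network one may take $\tau=(1-\lambda_2(W))^{-1/2}$.

\begin{theorem}\label{thm:main}
There is a randomized decentralized algorithm that computes an $\epsilon$-solution of every instance with constants $(L,M,\mu)$, on a static or time-varying network, with
\[
T=\cO\Big(\sqrt{\kappa_g}\log\frac1\epsilon\Big)\qquad\text{and}\qquad Q=\cO\Big(\tau\sqrt{\kappa_g}\,\Lg\Big(\frac ML\Big)\log\frac1\epsilon\Big).
\]
Each message contains $\cO(\Lg^{(k)}\kappa_g)$ vectors. In total, an agent sends each neighbor
\begin{equation}\label{eq:volume}
\cO\Big(\tau\sqrt{\kappa_g}\,\Big(\Lg\frac ML+\Lg^{(k)}\kappa_g\Big)\log\frac1\epsilon\Big)
\end{equation}
vectors. These cost bounds hold for every outcome of the random choices.
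\end{theorem}

\begin{theorem}\label{thm:det}
There are deterministic algorithms that communicate only by multiplying by the weight matrix, with one vector per message, and compute an $\epsilon$-solution with $T=\cO(\sqrt{\kappa_g}\log(1/\epsilon))$ and
\begin{enumerate}
\item[(a)] $Q=\cO(\tau\sqrt{\kappa_g}\Lg(M/L)\log(1/\epsilon))$, if every $f_i$ is convex;
\item[(b)] $Q$ bounded by~\eqref{eq:volume}, for arbitrary instances.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} and Theorem~\ref{thm:det}(a) match~\eqref{eq:lower} and its time-varying counterpart. When $M/L$ is bounded, they save a factor of order $\log\kappa_g$ over both main theorems of \citet{ye23}. By Markov's inequality, replacing $\epsilon$ by $\epsilon\delta/2$ makes the guarantee of Theorem~\ref{thm:main} hold with probability at least $1-\delta$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:det} uses the same resources as \texttt{ProxMudag}. Theorem~\ref{thm:main} also uses private randomness and slightly longer messages, and it uses flooding on very small networks, with $m=\cO(\Lg^{(k)}\kappa_g)$. The model of the lower bound allows all three.
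\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

We state five lemmas and deduce the theorems from them. The lemmas are proved in the appendices. The first shows that it is enough to construct a solver.

\begin{lemma}\label{lem:epoch}
\emph{(a)} Let $D^+$ be the value of $D$ at the output of an epoch started from $\xb$, computed with the tilted functions. Then $\enorm{D^+}\le D(\xb)/50$.

\emph{(b)} A solver for $\kappa_g$ with price $(c,q,\nu)$ yields an $\epsilon$-solution with $T=\cO(c\sqrt{\kappa_g}\log(1/\epsilon))$, $Q=\cO(q\tau\sqrt{\kappa_g}\log(1/\epsilon))$ and at most $\nu$ vectors per message.
\end{lemma}

The next lemma describes the errors that accelerated dual averaging tolerates. The error in the \emph{accumulated} gradient may be a constant fraction of the step $\zb_t-\zb_{t-1}$, in mean square, and this fraction does not depend on $\kappa$.

\begin{lemma}\label{lem:da}
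Let $D=D(\xb)$ and use the parameters~\eqref{eq:par}. Let $\ub_0,\dots,\ub_N$ be random matrices with $\bar u_0=\bar x$. Put $\zb_0=\ub_0$ and $\zb_t=\prox_{A_tr}(\ub_t)$, and define $\bar x_t,\bar y_t$ by~\eqref{eq:avg}. Let $\ell_1,\dots,\ell_N$ be random affine functions with $\psi_t\triangleq f-\ell_t\ge0$. Define
\begin{gather*}
\eb_t=\ub_t-\bar z_0+\sum_{s=1}^ta_s\nabla\ell_s,\qquad b_t=\enorm{\zb_t-\zb_{t-1}},\qquad \cB^2=\sum_{t=1}^Nb_t^2,\\
\cE=\EE\Big[\sum_{t=0}^N\norm{\eb_t}^2+2\sum_{t=1}^NA_t\psi_t(\bar y_t)\Big],\qquad
\cG=\frac{\cB^2}8+\EE\sum_{t=1}^NA_{t-1}\psi_t(\bar x_{t-1}).
\end{gather*}
If $\cE\le\frac{\theta^2}4(D^2+\cG)$, then $\xb^+=A_N^{-1}\sum_ta_t\zb_t$ satisfies~\eqref{eq:solver}. In particular, this holds if $\sqrt\cE\le\frac\theta6(D+\cB)$.
\end{lemma}

We verify this condition for the two basic solvers.

\begin{lemma}\label{lem:pipe}
There is an absolute constant $C_0$ such that, if $m\ge C_0\beta^2\kappa^5$, then \pipe{} is a solver for $\kappa$ with price $(\cO(1),\cO(\Lg\beta),\cO(\sqrt\kappa))$.
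\end{lemma}

\begin{lemma}\label{lem:track}
\emph{(a)} On instances with convex $f_i$, \track{} with $\rho=\theta/(100\beta^3)$ is a solver with price $(\cO(1),\cO(\Lg\beta),1)$.

\emph{(b)} On arbitrary instances, \track{} with $\rho=\theta/(100\beta^3N^2)$ is a solver for $\kappa$ with price $(\cO(1),\cO(\Lg\beta+\Lg\kappa),1)$.
\end{lemma}

The last lemma is the reduction. Let $\varphi(\kappa)=2(\Lg\kappa)^2$.

\begin{lemma}\label{lem:lift}
Let $\bar\kappa\ge2$, and suppose that every condition number in $[1,\bar\kappa]$ has a solver with price $(c,q,\nu)$. For an absolute constant $C$, the following hold.
\begin{enumerate}
\item[(a)] Every $\kappa$ with $\varphi(\kappa)\le\bar\kappa$ has a solver with price $(Cc,Cq,\nu)$. The construction adds neither randomness nor flooding.
\item[(b)] If $\bar\kappa\ge2m^2$, then every $\kappa$ has a solver with price $(Cc,Cq,\max\{\nu,m\})$.
\end{enumerate}
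\end{lemma}

Put $\kappa_0=\kappa_g$ and $\kappa_{j+1}=\varphi(\kappa_j)$. For fixed $j\ge1$, induction gives $\kappa_j=\cO((\Lg^{(j)}\kappa_g)^2)$. Since $\varphi$ is nondecreasing, $j$ applications of Lemma~\ref{lem:lift}(a) show that
\begin{equation}\label{eq:iterate}
\text{price $(c,q,\nu)$ on $[1,\kappa_j]$}\quad\Longrightarrow\quad\text{price $(C^jc,C^jq,\nu)$ for $\kappa_g$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Tilts preserve convexity, so part (a) follows from Lemmas~\ref{lem:track}(a) and~\ref{lem:epoch}(b). For part (b), Lemma~\ref{lem:track}(b) gives the price $(\cO(1),\cO(\Lg\beta+\Lg\kappa_k),1)$ on $[1,\kappa_k]$, and $\Lg\kappa_k=\cO(\Lg^{(k)}\kappa_g)$. Now apply~\eqref{eq:iterate} and Lemma~\ref{lem:epoch}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar\kappa=\kappa_{k+1}$, so that $\bar\kappa^8=\cO(\Lg^{(k)}\kappa_g)$. In each of three cases we construct a solver for $\kappa_g$ with price $(\cO(1),\cO(\Lg\beta),\nu)$.

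\emph{Case 1: $\beta\ge\bar\kappa$.} Use Lemma~\ref{lem:track}(b) on $[1,\bar\kappa]$ and apply~\eqref{eq:iterate}. Here $\nu=1$.

\emph{Case 2: $\beta<\bar\kappa$ and $m\ge C_0\bar\kappa^7$.} Use Lemma~\ref{lem:pipe} on $[1,\bar\kappa]$ and apply~\eqref{eq:iterate}. Here $\nu=\cO(\sqrt{\bar\kappa})$.

\emph{Case 3: $\beta<\bar\kappa$ and $m<C_0\bar\kappa^7$.} Let $\kappa'=\varphi(2m^2)$, and note that $(\kappa')^5=\cO(\sqrt m)$. If $m\ge C_0\beta^2(\kappa')^5$, use Lemma~\ref{lem:pipe} on $[1,\kappa']$. Otherwise $m=\cO(\beta^2\sqrt m)$, so $\kappa'=\cO(m)=\cO(\beta^4)$, and we use Lemma~\ref{lem:track}(b). Either way we have the price $(\cO(1),\cO(\Lg\beta),\cO(m))$ on $[1,\kappa']$. Lemma~\ref{lem:lift}(a) extends it to $[1,2m^2]$, and Lemma~\ref{lem:lift}(b) extends it to $\kappa_g$. Here $\nu=\cO(m)=\cO(\bar\kappa^7)$.

Lemma~\ref{lem:epoch}(b) now gives the bounds on $T$, $Q$ and the message length. The number of vectors sent to a neighbor is at most $\nu Q$. In Case~1 we have $\nu=1$, and in the other cases $\nu\Lg\beta=\cO(\bar\kappa^8)$. This proves~\eqref{eq:volume}.
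\end{proof}

\section{Conclusion}

Together with the known lower bounds, our results determine the number of gradient calls and communication rounds needed for problem~\eqref{eq:prob} in terms of $\kappa_g$, $M/L$ and $\chi$, on static and time-varying networks. One algorithm attains both optima, without convexity of the local functions. The results are theoretical: the constants are large and grow with $k$, and we have not tried to optimize them. One refinement remains open. If the local functions are non-convex and every message is limited to a single vector, our bound keeps the term $\Lg^{(k)}\kappa_g$, and we do not know whether it can be removed entirely.

\appendix

\section{Useful Inequalities}

The properties of $\Mix_\rho$ give, for every vector $v$,
\begin{equation}\label{eq:mix2}
\norm{\Mix_\rho(\yb)-v}\le\norm{\yb-v},\qquad\norm{\Mix_\rho(\yb)-\yb}\le2\norm{\Pi\yb}.
\end{equation}
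The map $\nabla F$ is $M$-Lipschitz, and the mean of $\nabla F(\bar y)$ is $\nabla f(\bar y)$. Hence, for all $\xb$ and $\yb$,
\begin{align}
\norm{\overline{\nabla F(\yb)}-\nabla f(\bar y)}&\le M\norm{\Pi\yb},\label{eq:bias}\\
\norm{\Pi\nabla F(\yb)}&\le\norm{\Pi\nabla F(\xb)}+M\norm{\xb-\yb}\le M\big(D(\xb)+\norm{\yb-x^*}\big),\label{eq:het}\\
\norm{\Mix_\rho(\nabla F(\yb))-\nabla f(\bar y)}&\le\rho M\big(D(\xb)+\norm{\yb-x^*}\big)+M\norm{\Pi\yb}.\label{eq:grad}
\end{align}
For proper closed convex $g$, the map $\prox_g$ is firmly nonexpansive. Thus $\prox_g$ and $I-\prox_g$ are nonexpansive, and if $p$ minimizes $g$, then
\begin{equation}\label{eq:firm}
\norm{\prox_g(v)-p}^2+\norm{\prox_g(v)-v}^2\le\norm{v-p}^2.
\end{equation}
If $g$ is convex with $\ell$-Lipschitz gradient, then \citep[Theorem~2.1.5]{nesterov18}
\begin{equation}\label{eq:coco}
\frac1{2\ell}\norm{\nabla g(x)-\nabla g(y)}^2\le g(x)-g(y)-\dotprod{\nabla g(y),x-y}\le\frac\ell2\norm{x-y}^2,
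\end{equation}
and consequently $I-a\nabla g$ is nonexpansive for $0\le a\le2/\ell$.

\section{Proof of Lemmas in Section~\ref{sec:analysis}}

\subsection{Proof of Lemma~\ref{lem:epoch}}

By~\eqref{eq:het}, $D^+\le\norm{\xb^+-x^*}+\frac\theta2(D(\xb)+\norm{\xb^+-x^*})$. With~\eqref{eq:solver} this gives $\enorm{D^+}\le2\theta D(\xb)$, which is (a).

For (b), run $n$ epochs. Call the result $\xb$, and let $F$ and $D=D(\xb)$ refer to the current tilted functions. Applying (a) conditionally on the past gives $\enorm{D}\le50^{-n}D_0$. Compute
\[
\vb=\Mix_{1/\beta}(\xb),\qquad\ub=\vb-L^{-1}\Mix_{1/\beta}(\nabla F(\vb)),
\]
and output $\prox_{r/L}(\ub)$. Let $u^*=x^*-\nabla f(x^*)/L$, so that $x^*=\prox_{r/L}(u^*)$. By~\eqref{eq:grad}, the mixed gradient is within $3LD$ of $\nabla f(\bar v)$. Hence
\[
\norm{\ub-u^*}\le\norm{\Pi\vb}+3D+\norm{\bar v-x^*}\le5D.
\]
Let $u$ be a row of $\ub$ and $x=\prox_{r/L}(u)$. Then $\norm{x-x^*}\le\norm{u-u^*}$. The vector
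\[
\nabla f(x)+L(u-x)=\nabla f(x)-\nabla f(x^*)+L\big((u-x)-(u^*-x^*)\big)
\]
belongs to $\partial h(x)$ and has norm at most $2L\norm{u-u^*}$. So $h(x)-h(x^*)\le2L\norm{u-u^*}^2$. Averaging over the rows shows that the output is an $\epsilon$-solution once $50^{1-2n}\le\epsilon$. Each tilt costs $\cO(1)$ oracle calls and $\cO(\tau)$ rounds, and the last step costs $\cO(1)$ calls and $\cO(\tau\Lg\beta)$ rounds. \qed

\subsection{Proof of Lemma~\ref{lem:da}}

We first argue for a fixed outcome. The function
\[
\phi_t(z)=\frac12\norm{z-\bar z_0}^2+\sum_{s=1}^ta_s\big(\ell_s(z)+r(z)\big)
\]
is $1$-strongly convex. Its minimizer is $\hat z_t=\prox_{A_tr}(\bar z_0-\sum_{s\le t}a_s\nabla\ell_s)$, with $\hat z_0=\bar z_0$. Therefore
\begin{equation}\label{eq:zz}
\norm{\Pi\zb_t}\le\norm{\zb_t-\hat z_t}\le\norm{\eb_t},\qquad 0\le t\le N.
\end{equation}
Let $t\ge1$, and let $z$ and $e$ be corresponding rows of $\zb_t$ and $\eb_t$. Since $z$ minimizes $\phi_t-\dotprod{e,\cdot}$,
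\[
\phi_t(z)\le\phi_t(\hat z_t)+\dotprod{e,z-\hat z_t}-\tfrac12\norm{z-\hat z_t}^2\le\phi_t(\hat z_t)+\tfrac12\norm e^2.
\]
Strong convexity of $\phi_{t-1}$ gives
\[
\phi_t(z)\ge\phi_{t-1}(\hat z_{t-1})+\tfrac12\norm{z-\hat z_{t-1}}^2+a_t(\ell_t+r)(z).
\]
We combine the two bounds, average over the rows using convexity of $r$, and sum over $t$. By~\eqref{eq:zz}, $\frac12\norm{\zb_t-\hat z_{t-1}}^2\ge\frac14\norm{\zb_t-\zb_{t-1}}^2-\frac12\norm{\eb_{t-1}}^2$. Also $\phi_0(\hat z_0)=0$ and $\phi_N(\hat z_N)\le\phi_N(x^*)\le\frac12D^2+A_Nh(x^*)$. Thus
\begin{equation}\label{eq:regret}
\sum_{t=1}^Na_t(\ell_t+r)(\bar z_t)+\frac14\sum_{t=1}^N\norm{\zb_t-\zb_{t-1}}^2\le A_Nh(x^*)+\frac{D^2}2+\sum_{t=0}^N\norm{\eb_t}^2.
\end{equation}
Since $\ell_t$ is affine, \eqref{eq:avg} gives
\begin{equation}\label{eq:otb}
A_tf(\bar x_t)-A_{t-1}f(\bar x_{t-1})=a_t\ell_t(\bar z_t)+A_t\psi_t(\bar x_t)-A_{t-1}\psi_t(\bar x_{t-1}).
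\end{equation}
The function $\psi_t$ is nonnegative and $L$-smooth. So $\norm{\nabla\psi_t}^2\le2L\psi_t$, and hence $\psi_t(x)\le2\psi_t(y)+L\norm{x-y}^2$ for all $x,y$. As $\bar x_t-\bar y_t=(a_t/A_t)(\bar z_t-\bar z_{t-1})$, it follows from~\eqref{eq:par} that
\[
A_t\psi_t(\bar x_t)\le2A_t\psi_t(\bar y_t)+\tfrac18\norm{\zb_t-\zb_{t-1}}^2.
\]
Now sum~\eqref{eq:otb}, add $A_Nr(\bar x_N)\le\sum_ta_tr(\bar z_t)$, apply~\eqref{eq:regret} and take expectations. The result is
\[
A_N\,\EE[h(\bar x_N)-h(x^*)]+\cG\le\tfrac12D^2+\cE .
\]
By hypothesis $\cE\le\frac14(D^2+\cG)$, so $\cG\le D^2$. Using the hypothesis again, $\cE\le\theta^2D^2/2$. Strong convexity of $h$ now yields
\[
\EE\norm{\bar x_N-x^*}^2\le\frac{2D^2}{\mu A_N}\le\frac{64\kappa D^2}{N^2}\le\frac{\theta^2D^2}2 .
\]
The mean of $\xb^+$ is $\bar x_N$, and $\EE\norm{\Pi\xb^+}^2\le\cE\le\theta^2D^2/2$ by~\eqref{eq:zz}. This proves~\eqref{eq:solver}. The last claim follows from $(D+\cB)^2\le(D+\sqrt{8\cG})^2\le9(D^2+\cG)$. \qed

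\subsection{Proof of Lemma~\ref{lem:pipe}}

Each step uses two gradients and one proximal map per agent, and two calls of $\Mix_\rho$ on $N$ matrices in parallel. The initialization takes $\cO(\tau\Lg(\beta N))$ rounds. This gives the price.

To prove~\eqref{eq:solver}, apply Lemma~\ref{lem:da} with $\ell_t$ the tangent plane of $f$ at $\bar y_t$. Then $\psi_t(\bar y_t)=0$, so $\cE=\sum_{n=0}^N\enorm{\eb_n}^2$, where
\begin{equation}\label{eq:en}
\eb_n=\Pi\zb_0-\sum_{t=1}^na_t\big(\gb_{t,n-1}-\nabla f(\bar y_t)\big),\qquad\norm{\Pi\zb_0}\le\frac{\rho D}N .
\end{equation}
Put $b_0=D$, write $x_+=\max\{x,0\}$, and define
\[
\omega_{t,j}=\sum_{l=0}^j\rho^{j-l}(t-l)_+\,b_l,\qquad\text{so that}\qquad\omega_{t,0}=tD,\quad\omega_{t,j}=\rho\,\omega_{t,j-1}+(t-j)_+b_j .
\]

\emph{Query points.} For $j<t$ we have $\gamma_{t,j}\le(t-j+1)a_t/A_t$. So~\eqref{eq:par} gives $La_t\gamma_{t,j}\le(t-j)_+/4$ for all $j\ge1$. By~\eqref{eq:mix} and induction on $j\ge0$,
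\begin{equation}\label{eq:ycons}
La_t\enorm{\Pi\yb_{t,j}}\le\frac\rho4\,\omega_{t,j}.
\end{equation}
By linearity of $\Mix_\rho$ and~\eqref{eq:mix2}, for $j\ge1$,
\begin{equation}\label{eq:ymove}
La_t\enorm{\yb_{t,j}-\yb_{t,j-1}}\le\frac\rho2\,\omega_{t,j-1}+\frac14(t-j)_+b_j\le\frac12\,\omega_{t,j}.
\end{equation}

\emph{Sampled differences.} The matrix $\Delta_{t,j}=\nabla F(\yb_{t,j})-\nabla F(\yb_{t,j-1})$ is determined by the draws made before step $j$. Given those draws, the rows of $\db_{t,j}$ are independent, $\db_{t,j}$ has expectation $\Delta_{t,j}$, and $\norm{\db_{t,j}}^2$ has expectation $\norm{\Delta_{t,j}}^2/\pi_{t,j}$. With~\eqref{eq:ymove} and the lower bound on $\pi_{t,j}$, we get
\begin{equation}\label{eq:d}
a_t\enorm{\db_{t,j}}\le\beta(1+|t-j|)\,\omega_{t,j},\qquad\enorm{\bar d_{t,j}-\bar\Delta_{t,j}}\le\frac{\enorm{\db_{t,j}}}{\sqrt m}.
\end{equation}
For the initial term, \eqref{eq:het} gives $a_t\norm{\Pi\nabla F(\zb_0)}\le2a_tMD\le\beta\omega_{t,0}$.

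\emph{Gradient estimates.} Let $t\le n$. By~\eqref{eq:gamma}, the mean of $\yb_{t,n-1}$ is exactly $\bar y_t$. Since mixing preserves means,
\[
\gb_{t,n-1}-\nabla f(\bar y_t)=\Pi\gb_{t,n-1}+\sum_{j=1}^{n-1}(\bar d_{t,j}-\bar\Delta_{t,j})+\Big(\overline{\nabla F(\yb_{t,n-1})}-\nabla f(\bar y_t)\Big).
\]
Multiply by $a_t$ and take $\enorm{\cdot}$. By~\eqref{eq:mix} and~\eqref{eq:d}, the first term contributes at most $\beta\sum_{j=0}^{n-1}\rho^{n-j}(1+|t-j|)\omega_{t,j}$. The second is bounded by~\eqref{eq:d}. The third contributes at most $\beta\rho\,\omega_{t,n-1}$, by~\eqref{eq:bias} and~\eqref{eq:ycons}. Therefore
\[
a_t\enorm{\gb_{t,n-1}-\nabla f(\bar y_t)}\le\beta\sum_{j=0}^{n-1}\Big(2\rho^{n-j}+\frac1{\sqrt m}\Big)(1+|t-j|)\,\omega_{t,j}.
\]
Sum over $t\le n$ and expand $\omega_{t,j}$. A given $b_l$ occurs only for the $(n-l)^2$ pairs $(t,j)$ with $l<t\le n$ and $l\le j<n$. For these pairs $(1+|t-j|)(t-l)\le2(n-l)^2$. So~\eqref{eq:en} gives
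\[
\enorm{\eb_n}\le\frac{\rho D}N+\sum_{l=0}^{n-1}\Big(4\beta(n-l)^4\rho^{n-l}+\frac{2\beta N^4}{\sqrt m}\Big)b_l .
\]
Since $s^4\le16^{s-1}$ for integers $s\ge1$ and $\rho\le1/32$, we have $\sum_{s\ge1}s^4\rho^s\le2\rho$. Young's convolution inequality then gives
\[
\sqrt\cE\le2\rho D+\Big(8\beta\rho+\frac{2\beta N^5}{\sqrt m}\Big)(D+\cB)\le\Big(\frac\theta{12}+\frac{2\beta N^5}{\sqrt m}\Big)(D+\cB).
\]
As $N=\cO(\sqrt\kappa)$, we can choose $C_0$ so that $m\ge C_0\beta^2\kappa^5$ implies $\sqrt m\ge24\beta N^5/\theta$. Then $\sqrt\cE\le\frac\theta6(D+\cB)$, and Lemma~\ref{lem:da} applies. \qed

\subsection{Proof of Lemma~\ref{lem:track}}

The prices follow by counting the calls to $\Mix_\rho$, so we only check the condition of Lemma~\ref{lem:da}. The means of the iterates satisfy~\eqref{eq:avg}, together with $\bar s_t=\overline{\nabla F(\yb_t)}$ and $\bar u_t=\bar z_0-\sum_{j=1}^ta_j\bar s_j$. In this proof put $b_0=0$ and
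\[
Y_t=\frac{t+1}2\norm{\Pi\yb_t},\quad U_t=\norm{\Pi\ub_t},\quad S_t=a_{t+1}\norm{\Pi\bs_t},\quad\Gamma_t=a_t\norm{\nabla F(\yb_t)-\nabla F(\bar x_{t-1})}.
\]
By~\eqref{eq:mix} and~\eqref{eq:het}, each of $Y_0,U_0,S_0$ is at most $\beta\rho D$.

Let $t\ge1$. We have $a_t/A_t=2/(t+1)$ and $a_{t+1}\le2a_t$. The definition of $\xb_{t-1}$ shows that both $\norm{\Pi\xb_{t-1}}$ and $\norm{\bar x_{t-1}-\yb_{t-1}}$ are at most $\frac2t(Y_{t-1}+b_{t-1})$. Nonexpansiveness of $\prox$ gives $\norm{\Pi\zb_{t-1}}\le U_{t-1}$. Hence
\begin{align*}
Y_t&\le\rho\,(Y_{t-1}+b_{t-1}+U_{t-1}),\\
S_t&\le2\rho\,\big(S_{t-1}+\Gamma_t+\beta(Y_{t-1}+b_{t-1})\big),\\
U_t&\le\rho\,(U_{t-1}+S_t).
\end{align*}
Let $Y,U,S$ be the Euclidean norms of these sequences over $0\le t\le N$, and let $\Gamma$ be that of $(\Gamma_t)_{t=1}^N$. Put $Z=Y+U+S$. Taking norms in the three recursions and adding them gives
\begin{equation}\label{eq:Z}
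Z\le3\beta\rho\,(D+Z+\cB+\Gamma).
\end{equation}

\emph{Part (a).} Take
\[
\ell_t(x)=\frac1m\sum_{i=1}^m\Big(f_i(\yb_t^{(i)})+\dotprod{\nabla f_i(\yb_t^{(i)}),x-\yb_t^{(i)}}\Big).
\]
Then $\nabla\ell_t=\bar s_t$ and $\eb_t=\Pi\ub_t$. Applying~\eqref{eq:coco} to each $f_i$ gives
\[
\frac1{2M}\norm{\nabla F(x)-\nabla F(\yb_t)}^2\le\psi_t(x)\le\frac M2\norm{x-\yb_t}^2 .
\]
The upper bound and~\eqref{eq:par} give $2A_t\psi_t(\bar y_t)\le\beta Y_t^2$, so $\cE\le\beta Z^2$. For $t\ge2$ we have $a_t^2\le A_{t-1}/(4L)$, so the lower bound gives $\Gamma_t^2\le\beta A_{t-1}\psi_t(\bar x_{t-1})$. Also $\Gamma_1\le a_1M\norm{\Pi\yb_1}\le\beta D$. Thus $\Gamma\le\beta D+\sqrt{\beta\cG}$, while $\cB\le3\sqrt\cG$. Since $3\beta\rho\le\frac12$, inequality~\eqref{eq:Z} yields $Z\le24\beta^2\rho(D+\sqrt\cG)$. Therefore
\[
\cE\le1152\,\beta^5\rho^2(D^2+\cG)\le\tfrac{\theta^2}4(D^2+\cG).
\]

\emph{Part (b).} Take $\ell_t$ to be the tangent plane of $f$ at $\bar y_t$. By~\eqref{eq:bias} and~\eqref{eq:par}, $\norm{\eb_t}\le U_t+\beta\sum_{j=1}^tY_j$. So $\sqrt\cE\le U+\beta NY\le\beta NZ$. Next, $\bar y_t-\bar x_{t-1}=(a_t/A_t)(\bar z_{t-1}-\bar x_{t-1})$. The point $\bar x_{t-1}$ is a convex combination of $\bar z_0,\dots,\bar z_{t-1}$, so $\norm{\bar z_{t-1}-\bar x_{t-1}}\le\sqrt N\cB$. It follows that $\Gamma_t\le\beta(Y_t+\sqrt N\cB)$ and $\Gamma\le\beta Z+\beta N\cB$. Since $6\beta^2\rho\le\frac12$, inequality~\eqref{eq:Z} yields $Z\le12\beta^2N\rho(D+\cB)$. Therefore
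\[
\sqrt\cE\le12\beta^3N^2\rho\,(D+\cB)\le\tfrac\theta6(D+\cB).
\]
In both cases Lemma~\ref{lem:da} applies. \qed

\subsection{Proof of Lemma~\ref{lem:lift}}

We may assume $\kappa>\bar\kappa$. Run \lift{} with the integer $J\ge1$ for which $2^J\le\bar\kappa<2^{J+1}$. Then $\mu\le\lambda\le L$. Since $\sigma_j\le\sigma_J=L$, stage $j$ of the inner loop is an instance with constants $(2L,2M,\sigma_j)$. It has the same $\beta$ and condition number $2^{J-j+1}\le\bar\kappa$. Note also that $400\le K\le\Lambda=\cO(\kappa)$.

\paragraph{Cost.}
The $J$ epochs of an outer iteration use $\cO(c\,2^{J/2})$ oracle calls and $\cO(q\tau2^{J/2})$ rounds, by summing a geometric series. The rest of the iteration uses $\cO(1)$ oracle calls and four calls of $\Mix_\rho$. In case (a) these take $\cO(\tau(\Lg\beta+\Lg\kappa))=\cO(q\tau2^{J/2})$ rounds. In case (b) we implement them by flooding, in $\cO(m)=\cO(2^{J/2})$ rounds. Since $K2^{J/2}=\cO(\sqrt\kappa)$, the prices are as stated. It remains to prove~\eqref{eq:solver}. Put $D=D(\xb)$ and $\vartheta=1/50$.

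\paragraph{The inner loop.}
Fix $t$. Up to an additive constant, the objective of stage $j$ is
\[
h_j=h+\sum_{l=1}^j\frac{\sigma_l-\sigma_{l-1}}2\norm{\cdot-\bar w_{l-1}}^2 .
\]
Let $p_j$ be its minimizer. Let $R$ be the $\enorm{\cdot}$-norm of the progress measure of stage~1 at $\wb_0=\yb_t$. The quadratic added in stage $j$ has zero gradient at $\wb_{j-1}$. So, by~\eqref{eq:het} and the initial tilt,
\begin{equation}\label{eq:R}
R\le\enorm{\bar y_t-p_1}+\enorm{\Pi\yb_t}+\tfrac\rho2\big(D+\enorm{\yb_t-x^*}\big).
\end{equation}
The point $p_{j+1}$ is the proximal point of a multiple of $h_j$ at $\bar w_j$. By~\eqref{eq:firm},
\begin{equation}\label{eq:pp}
\max\{\norm{p_{j+1}-p_j},\norm{p_{j+1}-\bar w_j}\}\le\norm{\bar w_j-p_j}.
\end{equation}
Hence passing from stage $j$ to stage $j+1$ does not increase the progress measure at $\wb_j$. Lemma~\ref{lem:epoch}(a), applied conditionally, gives $\enorm{\wb_j-p_j}\le\vartheta^jR$. With~\eqref{eq:pp} and the triangle inequality,
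\begin{equation}\label{eq:in1}
\enorm{\wb_J-p_1}\le2\vartheta R,\qquad\enorm{\bar w_j-p_J}\le2\vartheta^jR\quad(1\le j<J).
\end{equation}
The optimality condition for $p_J$ says that $\xi=\sum_{j=1}^{J-1}2^{j-1}\lambda(\bar w_j-p_J)$ belongs to $\partial h_1(p_J)$. By~\eqref{eq:in1}, $\enorm\xi\le\lambda R\sum_{j\ge1}(2\vartheta)^j\le4\vartheta\lambda R$. The map
\[
\cT(v)=\prox_{r/L}\big(v-L^{-1}[\nabla f(v)+\lambda(v-\bar y_t)]\big)
\]
is nonexpansive because $L+\lambda\le2L$. At $v=p_J$, adding $\xi/L$ to the argument of the proximal map produces $p_J$. So $L\norm{p_J-\cT(p_J)}\le\norm\xi$. Define $x_t^\circ=\cT(\bar v_t)$. Using $\bar v_t=\bar w_J$ and $2L=2^J\lambda$, we obtain
\begin{equation}\label{eq:in2}
\zeta\triangleq\frac L\lambda\enorm{\bar v_t-x_t^\circ}\le2^J\enorm{\bar w_J-p_J}+\frac{\enorm\xi}\lambda\le6\vartheta R,\qquad\enorm{x_t^\circ-p_1}\le8\vartheta R .
\end{equation}

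\paragraph{The induction.}
Put $x_0^\circ=z_0^\circ=\bar x$, and define
\begin{gather*}
g_t^\circ=L(\bar v_t-x_t^\circ)-\lambda(\bar v_t-\bar y_t),\qquad z_t^\circ=z_{t-1}^\circ-\alpha_tg_t^\circ,\qquad y_t^\circ=\frac{B_{t-1}x_{t-1}^\circ+\alpha_tz_{t-1}^\circ}{B_t},\\
V_t=B_t\big(h(x_t^\circ)-h(x^*)\big)+\tfrac12\norm{z_t^\circ-x^*}^2,\qquad
\varepsilon_t=\enorm{\xb_t-x_t^\circ}+\enorm{\Pi\vb_t}+\enorm{\Pi\yb_t}.
\end{gather*}
Terms with the coefficient $B_0=0$ are omitted, so $V_0\le D^2/2$. We prove that
\begin{equation}\label{eq:ind}
\varepsilon_t\le\eta D\qquad\text{and}\qquad\EE V_t\le\Big(\frac12+\frac t{2K}\Big)D^2,\qquad1\le t\le K.
\end{equation}
Assume that this holds for all indices below $t$.

\paragraph{Consensus errors.}
Put $\delta=\Lambda\eta D$, so that $\eta D\le\delta\le D$. For $s<t$ we have $\enorm{\gb_s-g_s^\circ}\le L\varepsilon_s$. Since $\sum_{s\le K}\alpha_s=B_K$, this gives $\enorm{\zb_{t-1}-z_{t-1}^\circ-\Pi\xb}\le\delta$. Taking means and a convex combination,
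\begin{equation}\label{eq:yy}
\enorm{\bar y_t-y_t^\circ}\le\delta .
\end{equation}
From $\EE V_{t-1}\le D^2$ we get $\enorm{\zb_{t-1}-x^*}\le(\sqrt2+2)D$. For $t\ge2$, strong convexity also gives $\enorm{\xb_{t-1}-x^*}\le\eta D+D\sqrt{2/(\mu B_1)}\le3\sqrt\kappa D$. With $G=\sqrt\kappa D$, it follows that
\[
\enorm{\yb_t-x^*}\le4G,\qquad\enorm{\Pi\yb_t}\le4\rho G .
\]
By~\eqref{eq:firm}, both $\enorm{\bar y_t-p_1}$ and $\enorm{p_1-x^*}$ are at most $4G$. Since $7\rho G\le\eta D$, inequality~\eqref{eq:R} becomes
\begin{equation}\label{eq:R2}
R\le\enorm{\bar y_t-p_1}+\eta D\le5G .
\end{equation}
Then~\eqref{eq:in1} gives $\enorm{\wb_J-x^*}\le5G$. Hence $\enorm{\vb_t-x^*}\le5G$ and $\enorm{\Pi\vb_t}\le5\rho G$. By~\eqref{eq:grad}, $\enorm{\Mix_\rho(\nabla F(\vb_t))-\nabla f(\bar v_t)}\le11\rho MG$. Nonexpansiveness of $\prox$ now gives
\[
\enorm{\xb_t-x_t^\circ}\le\enorm{\Pi\vb_t}+\enorm{\Pi\yb_t}+11\beta\rho G\le20\beta\rho G .
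\]
So $\varepsilon_t\le29\beta\rho G\le\eta D$, which is the first claim in~\eqref{eq:ind}.

\paragraph{The Lyapunov function.}
By the definition of $\cT$, we have $g_t^\circ-\nabla f(\bar v_t)\in\partial r(x_t^\circ)$. Convexity and smoothness of $f$ then give, for every $u$,
\[
h(u)\ge h(x_t^\circ)+\dotprod{g_t^\circ,u-x_t^\circ}-\tfrac L2\norm{x_t^\circ-\bar v_t}^2 .
\]
Use this at $u=x_{t-1}^\circ$ with weight $B_{t-1}$ and at $u=x^*$ with weight $\alpha_t$. Expanding $\norm{z_t^\circ-x^*}^2$ and using $\lambda\alpha_t^2\le B_t$, we find
\begin{align*}
V_t-V_{t-1}&\le B_t\Big(\dotprod{g_t^\circ,x_t^\circ-y_t^\circ}+\frac{\norm{g_t^\circ}^2}{2\lambda}+\frac L2\norm{x_t^\circ-\bar v_t}^2\Big)\\
&=\frac{\lambda B_t}2\Big(\norm{g_t^\circ/\lambda+x_t^\circ-y_t^\circ}^2-\norm{x_t^\circ-y_t^\circ}^2+\frac L\lambda\norm{x_t^\circ-\bar v_t}^2\Big).
\end{align*}
Here $g_t^\circ/\lambda+x_t^\circ-y_t^\circ=(L/\lambda-1)(\bar v_t-x_t^\circ)+\bar y_t-y_t^\circ$, whose $\enorm\cdot$-norm is at most $\zeta+\delta$. With $X=\enorm{x_t^\circ-y_t^\circ}$, this gives
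\[
\EE V_t-\EE V_{t-1}\le\frac{\lambda B_t}2\big(3\zeta^2+2\delta^2-X^2\big).
\]
By~\eqref{eq:R2}, \eqref{eq:yy} and~\eqref{eq:in2}, $R\le2\delta+X+8\vartheta R$. Therefore
\[
\zeta\le\frac{6\vartheta}{1-8\vartheta}(X+2\delta)=\frac{X+2\delta}7,\qquad\text{and so}\qquad3\zeta^2\le X^2+\delta^2 .
\]
Since $\lambda B_t\le\Lambda$ and $K\le\Lambda$, we conclude that
\[
\EE V_t-\EE V_{t-1}\le\frac32\Lambda\delta^2=\frac{3D^2}{8\Lambda}\le\frac{D^2}{2K}.
\]
This proves~\eqref{eq:ind}. Finally, $B_K\ge4/(\mu\theta^2)$ and $\eta\le\theta/4$, so
\[
\enorm{\xb_K-x^*}\le\eta D+D\sqrt{2/(\mu B_K)}\le\Big(\frac14+\frac1{\sqrt2}\Big)\theta D\le\theta D .
\]
Thus \lift{} is a solver. \qed

\end{document}
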